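\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\grad}{grad}

\title{Which Riemannian Manifolds Have a Nested\\ Principal Component Analysis?}
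\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a complete Riemannian manifold, a symmetric loss function compatible with its metric, and a smooth, proper, identifiable family of closed submanifolds. We determine all such triples for which, as in Euclidean PCA, the best fitting submanifold always contains a mean of the data. No homogeneity, invariance or curvature condition is assumed. We prove that the submanifolds must be totally geodesic and that, apart from factors which they fill completely or meet in a point, the manifold must be a symmetric space. Its curved factors come from a short explicit list, and on each of them the loss is forced to be a squared chordal distance. Local symmetry follows, with the same exception, even if nesting is required only for concentrated data.
\end{abstract}

\section{Introduction}
Principal Components Analysis (PCA) fits affine subspaces to Euclidean data by least squares. Marsland, McLachlan and Curry \cite{MMC} organized their extension of it to manifolds around four of its properties:
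\begin{enumerate}
\item the fitted subspaces are totally geodesic;
\item subspaces of equal dimension are congruent;
\item the best fits are nested, down to dimension $0$, where the best fit is the mean; and
\item the best fits are found from an eigenvalue problem.
\end{enumerate}
They began from property (1), and so chose to work on symmetric spaces. They recovered (3) and (4) for great subspheres and for sub-Grassmannians, after replacing the Riemannian distance by a chordal one. For other spaces they gave up a single nested sequence in favour of a tree.

Property (3) is what allows one to speak of principal \emph{components}, and it is hard to keep. Huckemann and Ziezold \cite{HZ} showed that the best fitting geodesic in general misses the intrinsic mean. Most methods therefore impose nesting as a constraint, and give up optimality in each dimension \cite{PGA,PNS,Pennec}. Tabaghi et al.\ \cite{Tabaghi} asked instead for loss functions under which unconstrained best fits are nested, and gave such losses for spheres and hyperbolic spaces; see also \cite{PNCC}. These results supply examples. They leave open whether some other manifold, loss or family of submanifolds could do as well.

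In this paper we begin from property (3) and leave the manifold, the loss and the submanifolds unspecified. We ask only for its lowest step, that the best fit should contain the mean. This turns out to imply property (1). Outside trivial factors it also implies that the manifold is a symmetric space, and on the curved factors it implies (2) and (4). Thus the setting of \cite{MMC} is forced by nesting. So is the chordal distance, which was introduced there for ease of computation.

Section \ref{sec:sym} constructs the symmetric spaces that occur. In Section \ref{sec:perturb} we add one point of small weight to a data set and obtain a Pythagorean identity for the loss. Section \ref{sec:curv} shows that its integrability conditions make the curvature parallel. Section \ref{sec:prod} determines the loss and completes the classification, and Section \ref{sec:ex} applies it to spaces used in practice. One algebraic proof is placed in the appendix.

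We now state the results. Throughout, $M$ is a connected complete Riemannian manifold of dimension $n$, with distance $d$.

\begin{definition}\label{def:loss}
A \emph{loss} is a locally Lipschitz function $\rho\colon M\times M\to[0,\infty)$ such that
\begin{enumerate}
\item $\rho(x,y)=\rho(y,x)$, and $\rho(x,y)=0$ only for $x=y$;
\item near the diagonal, $\rho$ is smooth and $\rho=d^2+O(d^3)$;
\item $\rho(x,y)\to\infty$ as $y$ leaves compact sets, locally uniformly in $x$.
\end{enumerate}
\end{definition}

The second condition says that $\sqrt\rho$ is compatible with $d$ in the sense of \cite{MMC}. The function $d^2$ is always a loss.

\begin{definition}\label{def:model}
A \emph{model} is a family $(N_\theta)_{\theta\in\Theta}$ of closed connected submanifolds of $M$ of some dimension $0<k<n$, its \emph{members}, indexed by a connected manifold $\Theta$. It is required to be
\begin{enumerate}
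\item smooth: $\cI=\{(y,\theta)\colon y\in N_\theta\}$ is a closed submanifold of $M\times\Theta$, and $\cI\to\Theta$ is a submersion;
\item proper: the members that meet a compact set form a compact subset of $\Theta$;
\item identifiable: members with different indices share no open piece, and for $0\neq\vartheta\in T_\theta\Theta$ the variation field $J_\vartheta$ vanishes on no open piece of $N_\theta$.
\end{enumerate}
Here $J_\vartheta(y)$ is the unique vector normal to $N_\theta$ for which $(J_\vartheta(y),\vartheta)$ is tangent to $\cI$.
\end{definition}

Put $\rho(x,N)=\min_{y\in N}\rho(x,y)$. A \emph{data set} is a finite nonempty list of points $x_i\in M$. A \emph{mean} is a point $y$ minimizing $\sum_i\rho(x_i,y)$, and a \emph{best fit} is a member $N$ minimizing $\sum_i\rho(x_i,N)$. Both exist.

\begin{definition}
A model is \emph{nested} for $\rho$ if every data set has a best fit that contains a mean.
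\end{definition}

There are trivial examples. On any product $A\times B$, with a sum of two losses, the slices $A\times\{b\}$ are nested. The other building blocks are Euclidean spaces and the \emph{chordal spaces} of Section \ref{sec:sym}. These are the compact symmetric spaces of Table \ref{tab} and their noncompact duals. Each comes with a chordal loss, a group $G$ of isometries, and a \emph{chordal model} $\{gN\colon g\in G\}$.

\begin{theorem}\label{thm:main}
A model is nested for a loss $\rho$ if and only if $M$ is a Riemannian product
\[
M=A\times B\times E\times M_1\times\dots\times M_s\qquad(s\ge0)
\]
with the following properties.
\begin{enumerate}
\item $A$ and $B$ are arbitrary, $E$ is a Euclidean space, and each $M_i$ is a chordal space. Any of $A$, $B$, $E$ may be a point.
\item $\rho$ is the sum of losses on $A$ and on $B$, the squared distance on $E$, and the chordal losses on the $M_i$.
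\item The members are the products $A\times\{b\}\times L\times N_1\times\dots\times N_s$. Here $b$ ranges over $B$, $L$ over a translation-invariant family of affine subspaces of $E$, and each $N_i$ over a chordal model on $M_i$.
\end{enumerate}
In that case every best fit contains a mean.
\end{theorem}

In particular, suppose that the members through some point have tangent spaces that span the whole tangent space and have zero intersection. Then $A$ and $B$ are points, and nesting forces $M$ to be a symmetric space. The next result shows that this rigidity is not caused by widely spread data.

\begin{theorem}\label{thm:local}
Let a loss and a model be given. Suppose that $M$ is covered by open sets $U$ such that every data set in $U$ has a best fit containing a mean. Then the members are totally geodesic. Moreover, the universal cover of $M$ is a Riemannian product in which each factor is Euclidean, or is the universal cover of a chordal space, or has the property that every member is either tangent or normal to it. In particular, if $M$ is locally irreducible, then it is locally symmetric.
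\end{theorem}

Symmetry of the loss cannot be dropped. For a positive function $w$, the asymmetric function $w(x)|x-y|^2$ gives weighted PCA. This is nested, and it is compatible with a conformally flat metric that need not be locally symmetric.

Several of our tools are classical. The perturbation in Section \ref{sec:perturb} is Hampel's influence function \cite{Hampel}. Reading geometry from the derivatives of a loss follows Eguchi \cite{Eguchi}. Our third order equation is related to that of Tanno \cite{Tanno} on the sphere. Ferus \cite{Ferus} connected symmetric R-spaces with Jordan triple systems through the second fundamental form, and the appendix uses the Tits--Kantor--Koecher construction \cite{Koecher} and an argument of the type found in \cite{KNag}. The members of chordal models are reflective submanifolds in the sense of Leung \cite{Leung}.

\section{Symmetric spaces}\label{sec:sym}
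For the structure theory used here see \cite{Helgason,KN}. Let $\fg$ be a real simple Lie algebra, possibly a complex one regarded as real. Let $\beta$ be its Killing form and $\sigma$ a Cartan involution, with $(-1)$-eigenspace $\fp$. Call a nonzero element of $\fp$ \emph{minuscule} if its adjoint operator has eigenvalues in $\{-1,0,1\}$. Choose three commuting minuscule elements with
\[
\xi=\eta+\zeta,
\]
a sign $\varepsilon=\pm1$, and a scale $c>0$. Let $\fg=\fg_{-1}+\fg_0+\fg_1$ be the eigenspace decomposition of $\ad\xi$. Since $\fg$ is simple, $\fg_0=[\fg_1,\fg_{-1}]$. Let $\tau$ be the involution equal to $\sigma$ on $\fg_0$ and to $\varepsilon\sigma$ on $\fg_{\pm1}$. Its fixed algebra is
\[
\fh=[\fm,\fm]+\fm,\qquad \fm=\{e+\tau e\colon e\in\fg_1\}.
\]
Let $G$ be the corresponding connected group of inner automorphisms.

\begin{definition}
The orbit $M=G\xi$, with the metric induced by $\varepsilon c\beta$, is a \emph{chordal space}. Its \emph{chordal loss} is
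\[
\rho(x,y)=\varepsilon c\,\beta(x-y,x-y)=2\varepsilon c\,\beta(y-x,y).
\]
\end{definition}

This is a Riemannian symmetric space with transvection group $G$. For $\varepsilon=1$ it is a compact symmetric R-space in the Euclidean space $\fp$, and $\rho$ is the squared length of the chord. For $\varepsilon=-1$ it is the noncompact dual. In that case $\ad X$, $X\in\fm$, is self-adjoint for the norm $\|Y\|^2=-\beta(Y,\sigma Y)$, so
\begin{equation}\label{eq:cosh}
\rho(e^{\ad X}\xi,\xi)=2c\sum_{j\ge1}\frac{\|(\ad X)^j\xi\|^2}{(2j)!}.
\end{equation}
The first term is the squared Riemannian distance. Thus $\rho$ is a loss for either sign.

On $\fg_1$ the operators $\ad\eta$ and $\ad\zeta$ are complementary orthogonal projections. Both are nonzero, because $\fg_{\pm1}$ generate $\fg$. Let $G_\eta$ and $G_\zeta$ be the identity components of the stabilizers in $G$, and put
\[
N=G_\eta\xi,\qquad N'=G_\zeta\xi .
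\]
These are closed totally geodesic submanifolds. Their tangent spaces at $\xi$ correspond to $[\zeta,\fg_1]$ and $[\eta,\fg_1]$ respectively, and so are orthogonal complements. The translates $gN$, indexed by $G$ modulo the stabilizer of $N$, form a \emph{chordal model}.

\begin{proposition}\label{prop:chordal}
In a chordal model, $\rho(x,gN)=2\varepsilon c\,\beta(g\xi-x,g\eta)$, and every best fit contains a mean.
\end{proposition}

\begin{proof}
Put $\ell(x)=2\varepsilon c\,\beta(\xi-x,\eta)$ and $\ell'(x)=2\varepsilon c\,\beta(\xi-x,\zeta)$, so that $\rho(x,\xi)=\ell(x)+\ell'(x)$. The function $\ell$ is $G_\eta$-invariant and vanishes on $N$; likewise for $\ell'$, $G_\zeta$ and $N'$. A shortest geodesic from $x$ to $N$ meets $N$ orthogonally. Hence $x=gx'$ with $g\in G_\eta$ and $x'\in N'$, and
\[
\ell(x)=\ell(x')=\rho(x',\xi)=\rho(x,g\xi)\ge\rho(x,N).
\]
In particular $\ell\ge0$, and in the same way $\ell'\ge0$. Then $\rho(x,g\xi)=\rho(g^{-1}x,\xi)\ge\ell(x)$ for all $g\in G_\eta$. So $\rho(x,N)=\ell(x)$, which gives the formula.

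Let $\bar x=\sum x_i\in\fg$. Means maximize $\varepsilon\beta(\bar x,g\xi)$ over $g\in G$, and best fits maximize $\varepsilon\beta(\bar x,g\eta)$. After translating the data we may assume that $N$ is the given best fit.

\emph{The case $\varepsilon=1$.} An element of $\fp$ maximizes $\beta(\bar x,\cdot)$ on its orbit exactly when it lies in a closed Weyl chamber with $\bar x$. (A critical point commutes with $\bar x$, and one then compares Weyl group translates.) So some closed chamber $C'$ contains $\bar x$ and $\eta$. No root has opposite signs on $\xi$ and $\eta$, because $\xi-\eta$ is minuscule. So some closed chamber $C$ contains $\xi$ and $\eta$. Choose $g\in G$ with $gC=C'$. Each orbit meets $C'$ once, so $g\eta=\eta$. Then $g\xi$ is a mean, and $\ell(g\xi)=0$ shows that it lies in $N$.

\emph{The case $\varepsilon=-1$.} Put $f=\sum\rho(x_i,\cdot)$. Translating by $G_\eta$, we may assume that $\xi$ minimizes $f$ on $N$. For $g\in G_\zeta$ the difference $f(g\xi)-\sum\rho(x_i,gN)$ equals $2c\,\beta(\bar x,g\zeta)$ plus a constant, so it is constant. As $N$ is a best fit, the derivative of $f$ at $\xi$ vanishes along $N'$ as well as along $N$. It remains to show that $f$ has only one critical point.

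Translate any critical point to $\xi$. Then $\bar x\in\fp\cap\fg_0$, so $\bar x$ and $\xi$ lie in a maximal abelian subspace of $\fp$. For $X=e-\sigma e$ with $e\in\fg_1$ we have $(\ad X)^2\xi=-2[e,\sigma e]$. The Hessian of $f$ in the direction $X$ is therefore $-4c\,\beta([\bar x,e],\sigma e)$. It is positive definite if $\alpha(\bar x)>0$ for all roots with $\alpha(\xi)=1$. Take $e$ in the root space of such an $\alpha$. A calculation in the algebra $\mathfrak{sl}_2$ generated by $e$ and $\sigma e$ gives
\[
f(e^{t\ad X}\xi)=f(\xi)+b\,\alpha(\bar x)(\cosh\omega t-1)
\]
with $b,\omega>0$. Since $f$ tends to infinity, $\alpha(\bar x)>0$. So all critical points of the proper function $f$ are nondegenerate minima. Their basins of attraction are open and partition $M$, so there is only one.
\end{proof}

The data enter only through $\bar x$, which for either sign is conjugate into $\fp$. The optimal $g\xi$ and $g\eta$ commute with $\bar x$, so they are found by diagonalizing it. This is property (4).

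\begin{proposition}\label{prop:table}
Up to isometry and scale, the chordal models are those of Table \ref{tab} and their noncompact duals.
\end{proposition}

\begin{proof}
Put $\xi$ and $\eta$ in one closed chamber. The highest restricted root takes the value $1$ on a dominant minuscule element. Such an element is therefore the fundamental coweight $\omega_i$ of a node whose coefficient in the highest root is $1$. So $(\xi,\eta)=(\omega_i,\omega_j)$ for two distinct such nodes. Conversely, every positive root takes values in $\{0,1\}$ on such $\omega_i$ and $\omega_j$, so $\omega_i-\omega_j$ is minuscule.

Two such nodes exist only in type $A_r$ with $r\ge2$ (all nodes), type $D_r$ with $r\ge4$ (the three ends), and type $E_6$ (the two far ends). The real simple Lie algebras with these restricted root systems are those in the table \cite[Ch.~X]{Helgason}. The space $M$ is the R-space of the node $i$ \cite{KNag}, and $N$ is the R-space of the node $i$ in the diagram with $j$ removed. In type $A$, taking orthogonal complements lets us assume $i<j$.
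\end{proof}

\begin{table}[ht]
\begin{center}
\begin{tabular}{llll}
\hline
Type & $\fg$ & $M$ & $N$\\
\hline
$A_{m-1}$ & $\mathfrak{sl}_m(\mathbb F)$ & $G(p,\mathbb F^m)$ & $G(p,\mathbb F^q)$, \ $0<p<q<m$\\
$A_2$ & $\mathfrak e_{6(-26)}$ & $\mathbb OP^2$ & $S^8$\\
$D_r$ & $\mathfrak{so}(r,r)$ & $SO(r)$ & $SO(r-1)$ or $\R P^{r-1}$\\
 & & $(S^{r-1}\times S^{r-1})/{\pm1}$ & $\R P^{r-1}$\\
$D_r$ & $\mathfrak{so}_{2r}(\C)$ & $SO(2r)/U(r)$ & $SO(2r-2)/U(r-1)$ or $\C P^{r-1}$\\
 & & $G_+(2,\R^{2r})$ & $\C P^{r-1}$\\
$E_6$ & $\mathfrak e_{6(6)}$ & $G(2,\mathbb H^4)/\mathbb Z_2$ & $(S^4\times S^4)/{\pm1}$\\
$E_6$ & $\mathfrak e_6(\C)$ & $E_6/(\mathrm{Spin}(10)\,U(1))$ & $G_+(2,\R^{10})$\\
\hline
\end{tabular}
\end{center}
\caption{\label{tab}The compact chordal models. Here $\mathbb F=\R,\C,\mathbb H$ and $r\ge4$. The symbols $G(p,\cdot)$ and $G_+(p,\cdot)$ denote Grassmannians of $p$-planes and of oriented $p$-planes.}
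\end{table}

\section{Perturbing the data}\label{sec:perturb}
In this section and the next we assume the hypothesis of Theorem \ref{thm:local}, and $U$ denotes a set of the cover. For a nested model we may take $U=M$.

The hypothesis extends to data with positive weights. Rational weights amount to repeating points. For real weights, approximate by rational ones and pass to a limit of the pairs (mean, best fit) in $\cI$, using properness.

We record two elementary facts. First,
\begin{equation}\label{eq:kappa}
\rho(x,y)=|z|^2+\kappa_y(z,z,z,z)+O(|z|^5),\qquad z=\exp_y^{-1}x,
\end{equation}
for a smooth symmetric $4$-tensor $\kappa$. There is no cubic term, because it would change sign when $x$ and $y$ are exchanged.

Second, let $f\ge0$ be proper and continuous, with a unique minimum $p$, near which it is smooth with positive definite Hessian $S$. Let $h\ge0$ be continuous, and differentiable at $p$. Then, as $t\downarrow0$, every minimizer of $f+th$ has the form
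\begin{equation}\label{eq:infl}
p-tS^{-1}dh(p)+o(t).
\end{equation}
Indeed, the minimizers tend to $p$. Comparison with the value at $p$ puts them within $O(t)$ of $p$, and comparison with the value at $p-tS^{-1}dh(p)$ gives \eqref{eq:infl}.

Write $h_x(\theta)=\rho(x,N_\theta)$.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item Each $h_x$ is proper and locally Lipschitz.
\item If $p\in N_\theta$, then $h$ is smooth in both variables near $(p,\theta)$. Its Taylor expansion there begins with the quadratic form $(w,\vartheta)\mapsto|w^\perp-J_\vartheta(p)|^2$.
\item Every nonempty open piece of $N_\theta$ contains a finite set $X_0$ such that $\sum_{x\in X_0}h_x$ vanishes only at $\theta$, and has positive definite Hessian there.
\end{enumerate}
\end{lemma}

\begin{proof}
If $h_x(\theta)$ is bounded, then $N_\theta$ meets a fixed compact set; so $h_x$ is proper. Locally in $\theta$, the points that attain $h_x(\theta)$ stay in a compact set. Local sections of $\cI\to\Theta$ move them to nearby members at bounded speed, so $h_x$ is locally Lipschitz.

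Near $(p,\theta)$ the minimizing point is close to $p$ and is nondegenerate. The implicit function theorem gives (2).

For (3), identifiability gives finitely many points of the piece at which no nonzero $J_\vartheta$ vanishes simultaneously. By (2) the Hessian is positive definite, so $\theta$ is isolated among the members containing these points. The other such members form a compact set. Each of them misses some point of the piece, and this is an open condition. So finitely many further points exclude them all.
\end{proof}

Let $W\subset U$ be any open set such that $\rho$ is smooth on $W\times W$.

\begin{lemma}\label{lem:tg}
If $N$ is a member and $x,o\in N\cap W$, then $\grad_y\rho(x,o)\in T_oN$. Every member is totally geodesic.
\end{lemma}

\begin{proof}
Choose $X_0\subset N\cap W$ as in Lemma \ref{lem:reg}. Give weight $1$ to $o$, weight $t$ to $x$, and weight $t^2$ to each point of $X_0$. The only best fit is $N$, so $N$ contains a mean. As in \eqref{eq:infl}, this mean is $o-\frac t2\grad_y\rho(x,o)+o(t)$. This proves the first claim.

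By \eqref{eq:kappa}, $\grad_y\rho(x,o)=-2\exp_o^{-1}x+O(d(x,o)^3)$. So for $x\in N$ the normal component of $\exp_o^{-1}x$ is $O(d(x,o)^3)$, and the second fundamental form vanishes at $o$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $o\in N_\theta\cap W$ and let $v$ be normal to $N_\theta$ at $o$. There is a $\vartheta\in T_\theta\Theta$ such that
\begin{equation}\label{eq:var}
d_y\rho(x,o)(v)=dh_x(\theta)(\vartheta)
\end{equation}
for every $x\in U$ for which both differentials exist. For $p\in N_\theta\cap W$ and $w$ normal at $p$,
\begin{equation}\label{eq:mixed}
d_xd_y\rho(p,o)(w,v)=-2\ip{w}{J_\vartheta(p)}.
\end{equation}
Moreover, $J_\vartheta(o)=v$ and $\nabla J_\vartheta(o)=0$.
\end{lemma}

\begin{proof}
Write $N=N_\theta$. We first construct weighted data in $N\cap W$ with mean $o$. Start with the set $X_0$. By Lemma \ref{lem:tg}, $x\mapsto\grad_y\rho(x,o)$ maps $N\cap W$ to $T_oN$, and its derivative at $o$ is $-2I$. Its image therefore contains a neighbourhood of $0$. So we can add one weighted point of $N\cap W$ to make $o$ a critical point of the total loss. Then we add $o$ itself with a large weight, so that it becomes the unique mean, with positive definite Hessian $S_M$. The unique best fit is $N$, with positive definite Hessian $S_\Theta$.

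Along $N\cap W$ the gradient of the total loss is tangent to $N$, and $N$ is totally geodesic. Hence $S_M$ preserves $T_oN$ and its orthogonal complement.

Now add the point $x$ with weight $t$. Some pair (mean, best fit) lies in $\cI$. By \eqref{eq:infl} it leaves $(o,\theta)$ with velocity
\[
-\big(S_M^{-1}\grad_y\rho(x,o),\ \vartheta_x\big),\qquad \vartheta_x=S_\Theta^{-1}dh_x(\theta).
\]
This vector is tangent to $\cI$, so the normal component of $S_M^{-1}\grad_y\rho(x,o)$ is $J_{\vartheta_x}(o)$. Taking the inner product with the normal vector $S_Mv$ gives
\[
d_y\rho(x,o)(v)=\ip{J_{\vartheta_x}(o)}{S_Mv}.
\]
The right side is a linear function of $dh_x(\theta)$ whose coefficients do not depend on $x$. This is \eqref{eq:var}.

Differentiating \eqref{eq:var} in $x$ at $p$ and using Lemma \ref{lem:reg}(2) gives \eqref{eq:mixed}. By \eqref{eq:kappa}, the left side of \eqref{eq:mixed} is $-2\ip{w}{v_p}+O(d(p,o)^2)$, where $v_p$ is the parallel translate of $v$ along the short geodesic to $p$. The last assertion follows.
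\end{proof}

Our convention for curvature is $R(a,b)=[\nabla_a,\nabla_b]-\nabla_{[a,b]}$ and $R(a,b,c,z)=\ip{R(a,b)c}{z}$.

\begin{proposition}\label{prop:pyth}
\begin{enumerate}
\item Parallel transport along any curve takes the tangent space of a member to the tangent space of a unique member.
\item Let $\gamma$ be a geodesic in $U$, normal to a member $N_0$ at $\gamma(0)$. Let $N_t$ be the members obtained by parallel transport along $\gamma$. Then, for each $x\in U$,
\[
\rho(x,\gamma(t))-\rho(x,N_t)\quad\text{does not depend on }t.
\]
\item If $u$ is tangent and $v$ is normal to a member, then $(\nabla_uR)(v,u,u,v)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The members are totally geodesic. So each $J_\vartheta$ is a Jacobi field along the geodesics of $N_\theta$, and is determined by its value and derivative at one point. Consider the map $(y,\theta)\mapsto T_yN_\theta$ from $\cI$ to the Grassmann bundle of $M$. Its derivative in the direction $(w,\vartheta)$ has horizontal part $w$ and vertical part $\nabla J_\vartheta(y)$. By identifiability the map is an injective immersion, and it is proper, so its image is a closed submanifold. The horizontal lift of a vector $u$ tangent to $N_\theta$ is the image of $(u,0)$. By Lemma \ref{lem:var}, the horizontal lift of a normal vector $v$ is the image of $(v,\vartheta)$. So the image is tangent to the horizontal distribution, which proves (1). It also follows that $\cI\to M$ is a submersion.

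(2) Geodesic flow and parallel transport define a smooth flow on the manifold of triples $(y,\theta,v)$ with $v$ normal to $N_\theta$ at $y$. The velocity of $(y,\theta)$ is the vector $(v,\vartheta)$ just described. The function $\rho(x,y)-h_x(\theta)$ is locally Lipschitz, and the projections to $M$ and to $\Theta$ are submersions. By Rademacher's theorem and \eqref{eq:var}, its derivative along the flow vanishes almost everywhere over $U$. Hence it is invariant.

(3) Let $\gamma$ be a short geodesic in the member with $\gamma'(0)=u$, and choose a parallel orthonormal frame of the normal bundle along it. Let $m(s,t)$ be the matrix of $-\frac12d_xd_y\rho(\gamma(s),\gamma(t))$ on normal vectors, and let $S(t)$ be the symmetric matrix of $R(\cdot,\gamma')\gamma'$. By Lemma \ref{lem:var}, $\partial_s^2m=-S(s)m$, with $m=I$ and $\partial_sm=0$ at $s=t$. Hence
\begin{align*}
m(s,0)&=I-\tfrac12S(0)s^2-\tfrac16S'(0)s^3+O(s^4),\\
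m(0,s)&=I-\tfrac12S(s)s^2+\tfrac16S'(s)s^3+O(s^4)
=I-\tfrac12S(0)s^2-\tfrac13S'(0)s^3+O(s^4).
\end{align*}
Since $\rho$ is symmetric, $m(s,0)=m(0,s)\tran$. Therefore $S'(0)=0$.
\end{proof}

\section{Curvature}\label{sec:curv}
\subsection{Integrability conditions}
Let $\tilde M$ be the universal cover. Fix a base point with tangent space $V$. Let $K$ be the holonomy group of $\tilde M$, which is connected, and let $\fk$ be its Lie algebra. Let $Q$ be the holonomy bundle, whose points are the parallel transport maps $e\colon V\to T_y\tilde M$. We regard tensors as functions on $Q$ with values in tensors on $V$. Write $\partial_a$ for the standard horizontal field of $a\in V$, and $Y^*$ for the vertical field of $Y\in\fk$. Then $\partial_a$ acts on tensors as the covariant derivative, $R(a,b)\in\fk$, and \cite[Ch.~III]{KN}
\[
[Y^*,\partial_a]=\partial_{Ya},\qquad[\partial_a,\partial_b]=-R(a,b)^*.
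\]

Let $\cP$ be the set of orthogonal projections of $V$ onto the tangent spaces of members through the base point. By Proposition \ref{prop:pyth}(1) it is invariant under conjugation by $K$. Fix $P\in\cP$, put $P^\perp=I-P$, and let $N(e)$ be the member tangent to $ePV$. For $x\in U$, define two functions on the part of $Q$ over $U$:
\[
F(e)=\rho(x,y),\qquad H(e)=\rho(x,N(e)).
\]
For $a\in PV$ the flow of $\partial_a$ does not change $N(e)$. For $a\in P^\perp V$ it does not change $F-H$, by Proposition \ref{prop:pyth}(2). Thus
\begin{equation}\label{eq:one}
\partial_aH=\partial_{P^\perp a}F\qquad(a\in V).
\end{equation}
This equation and the next two hold in the sense of distributions, and classically when $x$ is near $y$.

Write $\nabla^2F(a,b)=\partial_a\partial_bF$, which is symmetric, and $\nabla^3F(c,a,b)=\partial_c\partial_a\partial_bF$. Applying $[\partial_a,\partial_b]$ to $H$ gives
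\begin{equation}\label{eq:two}
\nabla^2F(a,Pb)-\nabla^2F(Pa,b)=R(a,b)^*H.
\end{equation}
Since $Y^*F=0$, equation \eqref{eq:one} also gives
\[
\partial_cY^*H=Y^*\partial_{P^\perp c}F-\partial_{P^\perp Yc}F=dF([P,Y]c).
\]
So applying $\partial_c$ to \eqref{eq:two} yields
\begin{equation}\label{eq:three}
\nabla^3F(c,a,Pb)-\nabla^3F(c,Pa,b)=dF([P,R(a,b)]c)+\big((\nabla_cR)(a,b)\big)^*H.
\end{equation}

We now let $x$ approach $y$. With $\kappa$ as in \eqref{eq:kappa}, define operators $D(a,b)$ on $V$ by
\[
\ip{D(a,b)c}{z}=\tfrac13\big(R(a,b,c,z)+R(c,b,a,z)\big)-6\kappa(a,b,c,z).
\]
The symmetries of $R$ give
\begin{equation}\label{eq:Dsym}
D(a,b)c=D(c,b)a,\qquad D(a,b)\tran=D(b,a),\qquad D(a,b)-D(b,a)=R(a,b).
\end{equation}

\begin{lemma}\label{lem:str}
At every point of $Q$ and for every $P\in\cP$,
\begin{equation}\label{eq:str}
[P,D(a,b)]=D(Pa,b)-D(a,Pb).
\end{equation}
The tensors $R$ and $\nabla_cR$, $c\in V$, are invariant under the reflection $I-2P$.
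\end{lemma}

\begin{proof}
Put $\Sigma(a,b)=D(a,b)+D(b,a)$ and $z=e^{-1}\exp_y^{-1}x$. We use the standard expansions
\[
\partial_cz=-c+O(|z|^2),\qquad\nabla^2(d^2)(a,b)=2\ip ab-\tfrac23R(a,z,z,b)+O(|z|^3).
\]
With \eqref{eq:kappa} they give $dF=-2\ip z\cdot+O(|z|^3)$ and, up to terms $O(|z|^2)$,
\[
\nabla^3F(c,a,b)=\tfrac23\big(R(a,c,z,b)+R(a,z,c,b)\big)-24\kappa(a,b,c,z)=2\ip{\Sigma(a,b)c}z .
\]
For every frame over $y$, the function $H$ vanishes to second order at $x=y$. So the last term of \eqref{eq:three} is $O(|z|^2)$. The terms of \eqref{eq:three} that are linear in $z$ therefore give
\[
[P,R(a,b)]=\Sigma(Pa,b)-\Sigma(a,Pb).
\]
Both $R(a,b,c,z)$ and $\ip{\Sigma(a,b)c}z$ are unchanged when the pairs $(a,b)$ and $(c,z)$ are exchanged. Making this exchange in the last identity gives $[P,\Sigma(a,b)]=R(Pa,b)-R(a,Pb)$. Adding the two identities proves \eqref{eq:str}.

If $a,b,c,z$ are eigenvectors of $P$, then \eqref{eq:str} shows that $\ip{D(a,b)c}z=0$ unless an even number of them lie in $PV$. Hence the same holds for $R$. Since $P$ is constant on $Q$, it also holds for $\partial_cR$.
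\end{proof}

\subsection{Local symmetry}
Let $\cA\subset\End V$ be the unital algebra generated by $\cP$. It is closed under transposition, and hence semisimple. Its minimal central idempotents split $V$ into orthogonal \emph{blocks} $V_i$, on each of which $\cA$ acts as a simple algebra. The connected group $K$ normalizes $\cA$, so it preserves each block. By de Rham's theorem there is a corresponding Riemannian product
\[
\tilde M=\prod_i\tilde M_i.
\]
Call a block \emph{trivial} if $\cA$ acts on it commutatively. It then acts by real scalars, so each $P\in\cP$ is $0$ or $I$ on that block.

For the rest of this section we restrict all tensors and operators to one nontrivial block, and again call it $V$. Equations \eqref{eq:Dsym} and \eqref{eq:str} remain valid. Simplicity of $\cA$ will be used in the following form: \emph{an $\cA$-invariant subspace that contains the image of a nonzero element of $\cA$ is all of $V$.}

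\begin{lemma}\label{lem:van}
Let $C$ be a trilinear form on $V$ with $C(Pa,b,c)=C(a,Pb,c)=C(a,b,Pc)$ for all $P\in\cP$. Then $C=0$.
\end{lemma}

\begin{proof}
For $P_1,P_2\in\cP$,
\[
C(P_1P_2a,b,c)=C(P_2a,P_1b,c)=C(a,P_1b,P_2c)=C(P_1a,b,P_2c)=C(P_2P_1a,b,c).
\]
The subspace $\{a\colon C(a,\cdot,\cdot)=0\}$ is $\cA$-invariant and contains the image of every $[P_1,P_2]$. Some such commutator is nonzero.
\end{proof}

\begin{proposition}\label{prop:locsym}
On a nontrivial block, $\nabla R=0$.
\end{proposition}

\begin{proof}
Fix $P\in\cP$ with $P\ne I$. Let the letters $u,u_j$ denote vectors in $PV$, and $v_j$ vectors in $P^\perp V$. By Lemma \ref{lem:str}, for any $c$ the tensor $\nabla_cR$ vanishes when an odd number of its four arguments are of type $u$. The second Bianchi identity gives
\[
(\nabla_uR)(v_1,v_2,\cdot,\cdot)=-(\nabla_{v_1}R)(v_2,u,\cdot,\cdot)-(\nabla_{v_2}R)(u,v_1,\cdot,\cdot).
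\]
It follows that $(\nabla_uR)(v_1,v_2,v_3,v_4)=0$ and $(\nabla_uR)(v_1,v_2,u_1,u_2)=0$.

Up to the symmetries of $R$, the only other component with an argument of type $v$ is
\[
(\nabla_uR)(v_1,u_1,u_2,v_2).
\]
By the first Bianchi identity and what we have just shown, it is symmetric in $u_1,u_2$, and hence in $v_1,v_2$. By the second Bianchi identity it is symmetric in $u,u_1$, because $(\nabla_{v_1}R)(u_1,u,u_2,v_2)=0$. So it vanishes, by polarization of Proposition \ref{prop:pyth}(3).

Thus the subspace $\{a\colon(\nabla_uR)(a,\cdot,\cdot,\cdot)=0\}$ contains $P^\perp V$. It is invariant under all the reflections of Lemma \ref{lem:str}, and hence under $\cA$. So it is $V$, and $\nabla_uR=0$.

Finally, the sum of the spaces $PV$, over all $P\in\cP$ with $P\ne I$, is $\cA$-invariant. Since the block is nontrivial, one of these $P$ is nonzero, so the sum is $V$.
\end{proof}

Hence the factor of a nontrivial block is a symmetric space. The next result, proved in the appendix, identifies it.

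\begin{proposition}\label{prop:jordan}
On a nontrivial block, at a given point of $Q$, either $D=0$ or there are a chordal space $M_0=G\xi$ and a linear isometry $V\to T_\xi M_0$ with the following properties. The isometry takes $R$ to the curvature of $M_0$. It takes each $PV$ with $P\in\cP$, $P\ne0,I$, to the tangent space of a member of a chordal model. These chordal models differ only in the choice of $\eta$, so they have the same loss.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The members are totally geodesic by Lemma \ref{lem:tg}. Every member is tangent or normal to the factor of a trivial block. A simply connected symmetric space is determined by its curvature tensor at one point. So by Propositions \ref{prop:locsym} and \ref{prop:jordan}, each other factor is Euclidean or is the universal cover of a chordal space. If $M$ is locally irreducible there is only one block, and it is nontrivial because $0<k<n$.
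\end{proof}

\section{Products}\label{sec:prod}
We now assume that the model is nested, so that $U=M$. Let $\tilde\rho$ be the lift of $\rho$ to $\tilde M\times\tilde M$.

\begin{lemma}\label{lem:split}
We have $\tilde\rho(x,y)=\sum_i\rho_i(x_i,y_i)$. Moreover, $M$ is a Riemannian product of quotients of the $\tilde M_i$, and each $\rho_i$ descends to a loss on the corresponding quotient.
\end{lemma}

\begin{proof}
Let $a\in V_i$ and $b\in V_j$ with $i\ne j$. Then $R(a,b)=0$, so \eqref{eq:two} gives $\nabla^2F(Pa,b)=\nabla^2F(a,Pb)$ for all $P\in\cP$. Hence $\nabla^2F(Ya,b)=\nabla^2F(a,Y\tran b)$ for all $Y\in\cA$. Taking for $Y$ the projection onto $V_i$ gives $\nabla^2F(a,b)=0$. Thus the mixed derivatives of $\tilde\rho$ in $y_i,y_j$ vanish. By symmetry, so do those in $x_i,x_j$.

The mixed derivative in $x_i,y_j$ therefore depends only on $(x_i,y_j)$. Every such pair occurs on the diagonal. Near the diagonal $\tilde\rho$ is smooth, and on it this derivative is $-2\ip ab=0$. So this derivative vanishes too, and $\tilde\rho$ is a sum as claimed. We normalize the terms so that $\rho_i(x_i,y_i)=\tilde\rho(x,y)$ when $x$ and $y$ differ only in the $i$th coordinate. In particular, $\rho_i\ge0$.

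Let $\Gamma$ be the group of deck transformations. The equation $\tilde\rho(x,y)=0$ holds exactly when $y\in\Gamma x$. For $\gamma\in\Gamma$ it follows that $(\gamma x)_i$ lies in the zero set of $\rho_i(x_i,\cdot)$, which is countable. By continuity, $(\gamma x)_i=\gamma_i(x_i)$ depends only on $x_i$. The map that acts by $\gamma_i$ on the $i$th factor and fixes the other coordinates is continuous and keeps each point in its $\Gamma$-orbit. So it belongs to $\Gamma$. Hence $\Gamma$ is a product of groups acting on the separate factors, and the rest follows.
\end{proof}

\begin{lemma}\label{lem:unique}
The factor of $M$ belonging to a nontrivial block is a Euclidean space with the squared distance, or a chordal space with its chordal loss.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:locsym}, the last term of \eqref{eq:three} vanishes for $a,b,c$ in the block. So $F=\rho_i(x,\cdot)$ satisfies the linear equations
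\begin{equation}\label{eq:tanno}
\nabla^3F(c,a,Pb)-\nabla^3F(c,Pa,b)=dF([P,R(a,b)]c),\qquad P\in\cP,
\end{equation}
on $\tilde M_i$. By the Ricci identity, $\nabla^3F$ differs from its symmetrization by a linear expression in $dF$. By Lemma \ref{lem:van}, a symmetric trilinear form is determined by its contributions to the left sides of \eqref{eq:tanno}. Therefore \eqref{eq:tanno} implies
\[
\nabla^3F=\Lambda(dF)
\]
for a parallel linear map $\Lambda$ that depends only on $R$ and $\cP$. Taking a trace and using elliptic regularity shows that every locally Lipschitz solution is smooth. Along any curve, $(F,dF,\nabla^2F)$ then satisfies a linear ordinary differential equation. So a solution is determined by its $2$-jet at one point.

Let $M_0$ be the Euclidean space $V_i$ if $D=0$, and the chordal space of Proposition \ref{prop:jordan} otherwise. Let $\rho_0$ be its loss, and $\pi\colon\tilde M_i\to M_0$ the Riemannian covering. The function $\rho_0(\pi x,\pi\,\cdot)$ also solves \eqref{eq:tanno}. This is clear in the Euclidean case, and when $P=0$ or $I$. In the remaining cases it is \eqref{eq:three} for a chordal model, which is nested by Proposition \ref{prop:chordal}.

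The two solutions have the same $2$-jet at $x$, so $\rho_i(x,y)=\rho_0(\pi x,\pi y)$. Comparing zero sets shows that the factor of $M$ and the space $M_0$ are the same quotient of $\tilde M_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that the model is nested. Lemmas \ref{lem:split} and \ref{lem:unique} give the splitting of $M$ and of $\rho$. Each member is complete and totally geodesic, and its tangent space is a sum of subspaces of the blocks. So it is a product of submanifolds of the factors.

Since $\cI$ is connected, the dimension of a member in each factor is constant. Collect the trivial factors that the members fill into $A$, the other trivial factors into $B$, and the nontrivial Euclidean factors into $E$.

Consider a chordal factor $G\xi$. By Proposition \ref{prop:jordan}, the tangent spaces that occur at $\xi$ correspond to minuscule elements $\eta\in\fp\cap\fg_0$. The stabilizer of $\xi$ moves each such $\eta$ into a fixed maximal abelian subspace of $\fp$, which contains only finitely many minuscule elements. So the tangent spaces that occur in this factor lie in finitely many closed $G$-orbits. By connectedness they lie in one.

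By Proposition \ref{prop:pyth}(1), we can transport a member along any curve in one factor without changing its other components. This moves $b$ to any point of $B$ and translates $L$ arbitrarily. On a chordal factor it realizes all of $G$, since $G$ is generated by transvections. Hence the members are as stated.

Conversely, suppose that (1)--(3) hold. The loss is a sum and the components of a member vary independently. So each component of a best fit is a best fit in its own factor, and it is enough to find a mean in each component. This is clear for $A$ and $B$. In $E$, the best translate of an affine subspace passes through the centroid. For the chordal factors it is Proposition \ref{prop:chordal}.
\end{proof}

\section{Examples}\label{sec:ex}
We first consider the loss used in intrinsic statistics. The following extends the observation of \cite{HZ} to all complete manifolds and all models.

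\begin{corollary}
A model is nested for $d^2$ if and only if $M=A\times B\times E$ and the members are the products $A\times\{b\}\times L$ of Theorem \ref{thm:main}.
\end{corollary}

\begin{proof}
A chordal loss is never $d^2$. In the compact case $M$ lies on a sphere, so chords are strictly shorter than arcs. In the dual case the second term of \eqref{eq:cosh} is positive for $X\ne0$.
\end{proof}

Next we ask for more than one step of nesting above the mean. Away from products, this leaves only the examples of \cite{MMC}, their complex and quaternionic versions, and their duals.

\begin{corollary}
Suppose that $M$ is not a Riemannian product of manifolds of positive dimension. Suppose that two models are nested for the same loss, and that a member of the first is properly contained in a member of the second. Then $M$ is a Grassmannian over $\R$, $\C$ or $\mathbb H$, or the dual of one. The loss is chordal and the members are sub-Grassmannians.
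\end{corollary}

\begin{proof}
For each model there is a single block, and $M$ is a chordal space. The Lie algebra $\fg$ of the appendix depends only on $D$, so it is the same for both models. Let $P_1,P_2$ be the tangent projections at a point of the smaller member. They lie in $\fg_0$, and $P_2-P_1$ is also a projection. So $\xi=I$, $\eta_1=I-P_1$ and $\eta_2=I-P_2$ commute, and they and their differences are minuscule. Hence they lie in one closed chamber, and belong to three distinct nodes $i,j_1,j_2$.

The sum $\alpha$ of the simple roots along the path from $i$ to $j_2$ is a root with $\alpha(\xi)=\alpha(\eta_2)=1$. Since $\eta_1\ge\eta_2$ on $\fg_1$, we have $\alpha(\eta_1)=1$. So $j_1$ is an interior node of this path. By the proof of Proposition \ref{prop:table}, this is possible only in type $A_r$ with $r\ge3$.
\end{proof}

\begin{example}\rm
No Riemannian metric on $S^n$ admits a nested model for any loss, since $S^n$ is neither a product nor a space in Table \ref{tab}. This does not conflict with \cite{MMC,Tabaghi}. The projection distance used there vanishes on antipodal pairs, and its square is the chordal loss of $\R P^n$.
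\end{example}

\begin{example}\rm
A flat torus, or a product of round $2$-spheres, has no chordal factor and no Euclidean factor. Its only nested models are the slices $A\times\{b\}$ of a Riemannian product. So for the coupled spheres of \cite{MMC}, and for subtori that are not such slices, no choice of loss makes the unconstrained best fit always contain a mean.
\end{example}

\begin{example}\rm
The positive definite $m\times m$ matrices, with the affine-invariant metric, form the product $\R\times SL_m(\R)/SO(m)$. The second factor is the dual of a space in Table \ref{tab} only for $m=2$ and $m=4$. For all other $m\ge3$, including the case $m=3$ of diffusion tensors, the only models that are nested for some loss are the rays $\{tX\colon t>0\}$ and the level sets of the determinant.
\end{example}

\begin{example}\rm
On $SO(r)$, $r\ge4$, a chordal loss is $\|X-Y\|_F^2$. One of the chordal models consists of the sets $N_{u,v}=\{Y\colon Yu=v\}$, for unit vectors $u$ and $v$. Here $\rho(X,N_{u,v})=2|Xu-v|^2$. So a best fit is given by a leading pair of singular vectors of $\sum X_i$, and it contains a Procrustes mean of the rotations.
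\end{example}

\appendix
\section{Proof of Proposition \ref{prop:jordan}}
We work on one nontrivial block $V$, at one point of $Q$. Regard $D$ as the linear map of $\End V$ with $D(ab\tran)=D(a,b)$. By \eqref{eq:Dsym}, it commutes with transposition, it is self-adjoint for the inner product $\tr(X\tran Y)$, and it maps skew operators into $\fk$. Put
\[
\fs=\{Y\in\End V\colon\ad Y\text{ commutes with }D\}.
\]
Explicitly, $Y\in\fs$ means $[Y,D(a,b)]=D(Ya,b)-D(a,Y\tran b)$. This is a Lie algebra, closed under transposition. It contains $I$, and it contains $\cP$ by \eqref{eq:str}. Let $\cC$ be the commutant of $\cA$.

\begin{lemma}\label{lem:jordan}
We have $\cC\subset\fs$ and $D(\End V)\subset\fs$, and $\fs$ acts irreducibly on $V$.
\end{lemma}

\begin{proof}
The operators $\ad P$ are self-adjoint and commute with $D$. Hence $D$ preserves both $\cC$ and
\[
\cC^\perp=\sum_{P\in\cP}[P,\End V].
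\]
Since $(\ad P)^3=\ad P$, the space $[P,\End V]$ is spanned by the elements $[P,X]$ and $[P,[P,X]]$ with $X$ skew. Their images under $D$ lie in $[P,\fk]$ and $[P,[P,\fk]]$. The Lie algebra generated by $\cP$ is normalized by $K$, so it contains these two spaces. Therefore
\begin{equation}\label{eq:perp}
D(\cC^\perp)\subset\fs\cap\cA.
\end{equation}

Let $Y\in\cC$ and $D'=[\ad Y,D]$. Both $\ad Y$ and $D$ preserve $\cC$ and $\cC^\perp$. By \eqref{eq:perp}, $\ad Y\circ D$ and $\ad Y\tran\circ D$ vanish on $\cC^\perp$. Taking the adjoint of the second, so does $D\circ\ad Y$. Thus $D'$ vanishes on $\cC^\perp$ and takes its values in $\cC$. Now
\[
D'(a,b)c=YD(a,b)c-D(a,b)Yc-D(Ya,b)c+D(a,Y\tran b)c
\]
is symmetric in $a$ and $c$, and $D'(a,b)$ commutes with each $P$. So for fixed $b$, the trilinear form $(a,c,z)\mapsto\ip{D'(a,b)c}z$ satisfies the hypothesis of Lemma \ref{lem:van}. Hence $D'=0$, that is, $\cC\subset\fs$. With $D(\cC)\subset\cC$ and \eqref{eq:perp}, this gives $D(\End V)\subset\fs$.

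The orthogonal projection onto an $\fs$-invariant subspace commutes with $\cA$ and with $\cC$. By the double commutant theorem it lies in the centre of the simple algebra $\cA$, so it is $0$ or $I$.
\end{proof}

The inclusion $D(\End V)\subset\fs$ says that $D(a,b)c$ is a Jordan triple product. Suppose that $D\ne0$. Take two copies $V^\pm$ of $V$, and define a bracket on $\fg=V^-\oplus\fs\oplus V^+$ that extends the bracket of $\fs$ by
\[
[a^+,b^-]=D(a,b),\quad[Y,a^+]=(Ya)^+,\quad[Y,b^-]=-(Y\tran b)^-,\quad[V^\pm,V^\pm]=0.
\]
The Jacobi identity follows from \eqref{eq:Dsym} and the definition of $\fs$. The element $\xi=I\in\fs$ defines the grading, with $\fg_{\pm1}=V^\pm$ and $\fg_0=\fs$.

\emph{The algebra $\fg$ is simple.} Every ideal is graded. An ideal that meets $V^+$ or $V^-$ nontrivially contains that space, by irreducibility, and so contains $D(\End V)\neq0$. An ideal that meets $\fs$ nontrivially meets both $V^+$ and $V^-$. Hence every nonzero ideal contains $V^+$ and $V^-$, and is not abelian. So $\fg$ is semisimple with only one minimal ideal.

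\emph{A Cartan involution.} The symmetric operator $D(I)$ commutes with $\fs$, so $D(I)=\lambda I$ for some $\lambda\in\R$. Since $D$ is self-adjoint, $\tr D(a,b)=\lambda\ip ab$. The Killing form therefore satisfies
\[
\beta(a^+,b^-)=\beta(\xi,[a^+,b^-])=2\tr D(a,b)=2\lambda\ip ab .
\]
As $\beta$ is nondegenerate, $\lambda\ne0$. Let $\varepsilon$ be the sign of $\lambda$. Define involutive automorphisms $\tau$ and $\sigma$ by
\[
\tau Y=\sigma Y=-Y\tran\quad(Y\in\fs),\qquad\tau a^\pm=-a^\mp,\qquad\sigma a^\pm=-\varepsilon a^\mp .
\]
Then $-\beta(a^\pm,\sigma a^\pm)=2|\lambda|\,|a|^2$. For nonzero $Y\in\fs$,
\[
-\beta(Y,\sigma Y)=2\tr(YY\tran)+\tr_\fs(\ad Y\ad Y\tran)>0,
\]
because $\ad Y\tran$ is the adjoint of $\ad Y$ on $\fs$. So $\sigma$ is a Cartan involution, and $\sigma$, $\tau$, $\varepsilon$ are related as in Section \ref{sec:sym}.

\emph{The chordal space.} Every nonzero orthogonal projection in $\fs$ lies in $\fp$, and its adjoint operator on $\fg$ has eigenvalues in $\{-1,0,1\}$. So for $P\in\cP$ with $P\ne0,I$, the elements
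\[
\xi=I,\qquad\eta=I-P,\qquad\zeta=P
\]
are commuting minuscule elements with $\xi=\eta+\zeta$. At least one such $P$ exists, because the block is nontrivial. Let $M_0=G\xi$ be the chordal space with scale $c=1/(4|\lambda|)$; it does not depend on $P$.

The space $\fm$ consists of the elements $X_a=a^+-a^-$, and $a\mapsto[X_a,\xi]=-a^+-a^-$ is an isometry from $V$ to $T_\xi M_0$. By \eqref{eq:Dsym}, $[X_a,X_b]=-R(a,b)$. So the curvature of $M_0$ is
\[
-[[X_a,X_b],X_z]=X_{R(a,b)z},
\]
as required. Finally, the tangent space of $N=G_\eta\xi$ corresponds to $[\zeta,\fg_1]=(PV)^+$. \hfill$\square$

\begin{thebibliography}{99}
\small
\bibitem{Eguchi} S. Eguchi, Geometry of minimum contrast, \emph{Hiroshima Math. J.} 22 (1992), 631--647.
\bibitem{Ferus} D. Ferus, Symmetric submanifolds of Euclidean space, \emph{Math. Ann.} 247 (1980), 81--93.
\bibitem{PGA} P. T. Fletcher, C. Lu, S. M. Pizer and S. Joshi, Principal geodesic analysis for the study of nonlinear statistics of shape, \emph{IEEE Trans. Med. Imaging} 23 (2004), 995--1005.
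\bibitem{Hampel} F. R. Hampel, The influence curve and its role in robust estimation, \emph{J. Amer. Statist. Assoc.} 69 (1974), 383--393.
\bibitem{Helgason} S. Helgason, \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}, Academic Press, 1978.
\bibitem{HZ} S. Huckemann and H. Ziezold, Principal component analysis for Riemannian manifolds, with an application to triangular shape spaces, \emph{Adv. Appl. Probab.} 38 (2006), 299--319.
\bibitem{PNS} S. Jung, I. L. Dryden and J. S. Marron, Analysis of principal nested spheres, \emph{Biometrika} 99 (2012), 551--568.
\bibitem{KNag} S. Kobayashi and T. Nagano, On filtered Lie algebras and geometric structures I, \emph{J. Math. Mech.} 13 (1964), 875--907.
\bibitem{KN} S. Kobayashi and K. Nomizu, \emph{Foundations of Differential Geometry}, vols.\ I and II, Interscience, 1963 and 1969.
\bibitem{Koecher} M. Koecher, Imbedding of Jordan algebras into Lie algebras I, \emph{Amer. J. Math.} 89 (1967), 787--816.
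\bibitem{Leung} D. S. P. Leung, On the classification of reflective submanifolds of Riemannian symmetric spaces, \emph{Indiana Univ. Math. J.} 24 (1974), 327--339.
\bibitem{MMC} S. R. Marsland, R. I. McLachlan and C. Curry, Principal symmetric space analysis, arXiv:1908.04553 (2019).
\bibitem{PNCC} \emph{MDCS and PNCC: Multidimensional curvature scaling and principal nested constant curvature spaces}, arXiv:2612.12030 (2026).
\bibitem{Pennec} X. Pennec, Barycentric subspace analysis on manifolds, \emph{Ann. Statist.} 46 (2018), 2711--2746.
\bibitem{Tabaghi} P. Tabaghi, M. Khanzadeh, Y. Wang and S. Mirarab, Principal component analysis in space forms, arXiv:2301.02750 (2023).
\bibitem{Tanno} S. Tanno, Some differential equations on Riemannian manifolds, \emph{J. Math. Soc. Japan} 30 (1978), 509--531.
\end{thebibliography}

\end{document}
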